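# DIVERGENT DERIVATIVES OF TRUNCATED HALF-QUADRATIC ALGORITHMS, AND AN OPTIMAL CONTRACTIVE INNER SOLVER.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-quadratic (HQ) algorithms converge however early their inner conjugate gradient iterations are stopped. We show that this is false for the derivatives of the iterates with respect to the data, even on smooth, strongly convex denoising problems. Our negative results concern a fixed number of unpreconditioned inner iterations and a unit stepsize. For every such number, there is a problem on which the iterates converge linearly while their Jacobians grow exponentially, for almost all data and initial points in an open set. With one inner iteration, the mean norm of the Jacobian over initial points grows exponentially in every denoising problem, of any size, that leaves constants unpenalized and satisfies an explicit spectral inequality. We then give a remedy, which requires bounds on the spectrum. Constraining the residual polynomial of conjugate gradients yields a solver with a prescribed Lipschitz constant. On every input, it is the most accurate matrix-free Krylov solver with that degree and that constant. When it is made contractive, the Jacobians converge linearly at every truncation level; a small penalty is added if the HQ matrix varies.

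**Key words.** Half-quadratic algorithms, truncated conjugate gradient, iterative differentiation, Lyapunov exponents, Krylov methods, signal and image restoration.

**AMS subject classifications.** 65K10, 65F10, 65D25, 37E10, 68U10

## 1. Introduction.

A standard way to restore a signal or an image from data $\boldsymbol y$ is to compute the minimizer $\hat{\boldsymbol x}(\boldsymbol y)\in\mathbb R^N$ of a penalized least squares (PLS) criterion

$$\mathcal J(\boldsymbol x)=\|\mathbf H\boldsymbol x-\boldsymbol y\|^2+\lambda\sum_c\phi([\mathbf V\boldsymbol x]_c),\qquad\lambda>0. \tag{1.1}$$

In this paper the potential $\phi$ is smooth and strictly convex, a typical choice being $\phi(t)=\sqrt{\delta^2+t^2}$. We write $\boldsymbol g=\nabla\mathcal J/2$ and $\mathbf S=\nabla^2\mathcal J/2$.

Half-quadratic (HQ) algorithms replace $\mathbf S$ by the symmetric positive definite (SPD) matrix

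$$\mathbf B(\boldsymbol x)=\mathbf H^{\rm t}\mathbf H+\frac\lambda2\,\mathbf V^{\rm t}\,\mathrm{Diag}\{w([\mathbf V\boldsymbol x]_c)\}\,\mathbf V. \tag{1.2}$$

The weight is $w(t)=\phi'(t)/t$ in the Geman and Reynolds (GR) construction [6], and $w(t)=1/a$ in the Geman and Yang (GY) construction [7]. The truncated algorithm reads

$$\boldsymbol x_{k+1}=\boldsymbol x_k+\boldsymbol u_I(\boldsymbol x_k), \tag{1.3}$$

where $\boldsymbol u_I(\boldsymbol x)$ results from $I$ iterations of the preconditioned conjugate gradient (PCG) method, started at zero, on $\mathbf B(\boldsymbol x)\boldsymbol u=-\boldsymbol g(\boldsymbol x)$. This is the scheme of Labat and Idier [11] with a constant truncation level and with $\theta=1$, their usual stepsize. They proved that it converges for every $I$ under the assumptions needed for the exact scheme, and they found severe truncation to be the fastest in practice.

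Often one also needs the derivative of the restored image. For instance, $\lambda$ can be tuned through risk estimates that involve $\partial_{\boldsymbol y}\hat{\boldsymbol x}$. This Jacobian is commonly replaced by $\partial_{\boldsymbol y}\boldsymbol x_k$, obtained by differentiating the iterations [5, 14]. For the exact HQ scheme, the replacement is justified by Gilbert's theorem [8], since the iteration map is smooth and locally contracting. That theorem does not cover (1.3), because the PCG coefficients depend on the direction of the gradient and have no limit at $\hat{\boldsymbol x}$. We ask whether truncation is as harmless for the derivatives as it is for the iterates.

The answer comes in three parts.

The first part concerns denoising problems of arbitrary size in which constants are not penalized, with $I=1$ and no preconditioning. Let $s$ be the largest eigenvalue of $\mathbf S(\hat{\boldsymbol x})$, and let $b$ be the Rayleigh quotient of $\mathbf B(\hat{\boldsymbol x})$ at a corresponding eigenvector. If

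$$(s-1)(b-s)>(\sqrt b+1)^2, \tag{1.4}$$

then the mean of $\|\partial_{\boldsymbol y}\boldsymbol x_k\|$ over initial points near $\hat{\boldsymbol x}$ grows exponentially (Theorem 3.2). In the GY case with $a\sup\phi''<1$, this happens for all data once $\lambda$ is large.

The second part concerns individual runs. For every $I$, and for potentials with bounded derivative, there is a denoising problem of size $I+1$ on which the Jacobian diverges exponentially for almost every $(\boldsymbol x_0,\boldsymbol y)$ in an open set (Theorem 3.4). For two pixels we obtain exact rates. In both parts the cause is the same: the gradient tends to zero while its direction follows an expanding map of the circle.

The third part is a remedy. Given spectral bounds, we constrain the residual polynomial of PCG to be bounded by $\ell$ on the spectral interval. The resulting solver is $\ell$-Lipschitz. No $\ell$-Lipschitz matrix-free Krylov solver of the same degree is more accurate on any input (Theorem 4.2). With $\ell<1$, and with a small penalty in the GR case, the derivatives converge linearly for every $I$ (Theorem 4.4).

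Let us relate these results to earlier work. Bolte, Pauwels and Vaiter [3] extend derivative convergence to nonsmooth iterations under a contraction assumption. Their counterexample for the heavy-ball method uses a criterion that is not twice differentiable. The growth of derivatives analyzed by Scieur et al. [15] is transient. The derivative of a single conjugate gradient solve is studied in [4, 10]. Chaotic behavior of gradient methods has been observed numerically [18], and inverse stepsizes with an arcsine distribution are known to give the Chebyshev rate [13]. The circle map met below is a generalized Boole transformation, whose ergodicity and Lyapunov exponent are known [1, 17]. To our knowledge, the divergence theorems and the optimality theorem are new.

Section 2 collects the tools. Section 3 proves the divergence results, and Section 4 studies the contractive solver. Section 5 gives numerical values and discusses the scope of the results.

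## 2. Background material on conjugate gradients and on a circle map.

Let $\mathbf B$ and the preconditioner $\mathbf M$ be SPD. For the system $\mathbf B\boldsymbol u=-\boldsymbol g$, put

$$\mathbf A=\mathbf B^{1/2}\mathbf M^{-1}\mathbf B^{1/2},\qquad\boldsymbol e=-\mathbf B^{-1/2}\boldsymbol g. \tag{2.1}$$

Let $\mathcal P_I$ be the set of real polynomials $r$ of degree at most $I$ with $r(0)=1$. The Krylov space explored by $I$ iterations of PCG consists of the vectors

$$\boldsymbol u=\mathbf B^{-1/2}\big(\boldsymbol e-r(\mathbf A)\boldsymbol e\big),\qquad r\in\mathcal P_I, \tag{2.2}$$

and these satisfy

$$2\boldsymbol g^{\rm t}\boldsymbol u+\|\boldsymbol u\|_{\mathbf B}^2=\|r(\mathbf A)\boldsymbol e\|^2-\|\boldsymbol e\|^2, \tag{2.3}$$

where $\|\boldsymbol u\|_{\mathbf B}^2=\boldsymbol u^{\rm t}\mathbf B\boldsymbol u$. The PCG iterate minimizes (2.3) over $\mathcal P_I$ [9].

The next lemma compares two such minimizations. For the set $\mathcal P_I$, its infinitesimal counterpart is the Jacobian formula of [10].

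**LEMMA 2.1.** *Let $\mathbf A$ be symmetric and let $\mathcal C$ be a convex set of polynomials. Suppose that $r$ minimizes $\|r(\mathbf A)\boldsymbol e\|$ over $\mathcal C$, and that $\tilde r$ minimizes $\|\tilde r(\mathbf A)\tilde{\boldsymbol e}\|$ over $\mathcal C$. Then*

$$\|r(\mathbf A)\boldsymbol e-\tilde r(\mathbf A)\tilde{\boldsymbol e}\|^2\le(\boldsymbol e-\tilde{\boldsymbol e})^{\rm t}\,r(\mathbf A)\tilde r(\mathbf A)\,(\boldsymbol e-\tilde{\boldsymbol e}). \tag{2.4}$$

*Proof.* In an orthonormal eigenbasis of $\mathbf A$, sum the scalar identities

$$(re-\tilde r\tilde e)^2=r\tilde r(e-\tilde e)^2+r(r-\tilde r)e^2+\tilde r(\tilde r-r)\tilde e^2.$$

The last two sums are nonpositive, by the first-order optimality conditions for $r$ and $\tilde r$. □

We now turn to the circle map. For $p\in(0,1)$, let $T=T_p:\mathbb R\to\mathbb R$ be a continuous determination of the polar angle of

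$$\boldsymbol W_p(\psi)=(\sin\psi\cos\psi,\ \sin^2\psi-p). \tag{2.5}$$

Put $\Lambda(p)=1+2\sqrt{p(1-p)}$. The mean of a $\pi$-periodic function $f$ is denoted by $\langle f\rangle$.

**LEMMA 2.2.** *The map $T$ is smooth, $T'$ is $\pi$-periodic, and $\min T'>1$. The induced map of $\mathbb R/\pi\mathbb Z$ preserves Lebesgue measure and is ergodic. Moreover, for $\sigma\in[0,1]$ and $c_1,c_2>0$,*

$$\begin{gathered}\langle\log T'\rangle=\log\Lambda(p),\qquad\langle\log\|\boldsymbol W_p\|\rangle=\langle\log|\sin|\rangle=-\log2,\\ \langle\log|\sin^2-\sigma|\rangle=-\log4,\qquad\langle\log(c_1^2\sin^2+c_2^2\cos^2)\rangle=2\log\frac{c_1+c_2}2.\end{gathered} \tag{2.6}$$

*Proof.* Let $d=1-2p$ and $\zeta=e^{2i\psi}$. As a complex number, $\boldsymbol W_p=(\zeta-d)/(2i)$. Hence

$$T'=1+\frac{1-d^2}{|\zeta-d|^2}=\frac{2\big((1+d)\sin^2\psi+(1-d)\cos^2\psi\big)}{|\zeta-d|^2}.$$

In the variable $\zeta$, the induced map is the Blaschke product $F(\zeta)=-\zeta(\zeta-d)/(1-d\zeta)$. Since $F(0)=0$, all positive powers of $F$ have zero mean on the circle, which proves invariance. By the Schwarz lemma, the iterates of $F$ tend to zero locally uniformly in the disc. Every fixed Fourier coefficient of a fixed nonzero power of these iterates therefore tends to zero. Thus $F$ is mixing, hence ergodic.

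The identities (2.6) follow from $\langle\log|\zeta-z|\rangle=0$ for $|z|\le1$, together with

$$\sin^2\psi-\sin^2\psi_0=\sin(\psi-\psi_0)\sin(\psi+\psi_0),$$

$$c_1^2\sin^2\psi+c_2^2\cos^2\psi=\Big(\frac{c_1+c_2}2\Big)^2\Big|\zeta-\frac{c_1-c_2}{c_1+c_2}\Big|^2.\qquad\square$$

The last lemma is a bounded distortion argument of a classical kind.

**LEMMA 2.3.** *Consider the iteration*

$$\psi_{k+1}=\Psi(\psi_k,\boldsymbol z_k),\qquad\boldsymbol z_{k+1}=\mathbf D(\psi_k,\boldsymbol z_k)\boldsymbol z_k,$$

*where $\Psi-T$ and $\mathbf D$ are smooth for $\boldsymbol z$ near zero and $2\pi$-periodic in $\psi$. Assume that $\Psi(\psi,\mathbf 0)=T(\psi)$ and $\max_\psi\|\mathbf D(\psi,\mathbf 0)\|<1$.*

*There exist $\varepsilon>0$ and $q\in(0,1)$ with the following property. Let $\boldsymbol z_0$ be a $\mathcal C^1$ function of $\psi_0$ on an interval, with $\|\boldsymbol z_0\|+\|\boldsymbol z_0'\|\le\varepsilon$, where primes denote derivatives in $\psi_0$. Then there is a bi-Lipschitz function $h$ of $\psi_0$ such that*

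$$\|\boldsymbol z_k\|+|\psi_k-T^k(h)|=O(q^k),\qquad\|\boldsymbol z_k'\|=O(q^k\psi_k'), \tag{2.7}$$

*and $\psi_k'/(T^k)'(h)$ lies between two positive constants. The same $\varepsilon$ works for all systems of this form that are sufficiently $\mathcal C^2$-close to the given one.*

*Proof.* Fix $\max\|\mathbf D(\cdot,\mathbf 0)\|<q<1$ and $1<\kappa<\min T'$. For small $\varepsilon$ we have $\|\boldsymbol z_k\|\le\varepsilon q^k$ and

$$\|\boldsymbol z_{k+1}'\|\le q\|\boldsymbol z_k'\|+K\varepsilon q^k|\psi_k'|,$$

$$|\psi_{k+1}'-T'(\psi_k)\psi_k'|\le K\big(\varepsilon q^k|\psi_k'|+\|\boldsymbol z_k'\|\big),$$

where $K$ depends only on $\mathcal C^2$ bounds. Let $K_1=\max\{1,K/(q(\kappa-1))\}$, and reduce $\varepsilon$ so that $K(1+K_1)\varepsilon\le\min T'-\kappa$. Induction gives $\|\boldsymbol z_k'\|\le K_1\varepsilon q^k\psi_k'$ and $\psi_{k+1}'\ge\kappa\psi_k'$. Consequently,

$$\psi_{k+1}=T(\psi_k)+O(q^k),\qquad\log(\psi_{k+1}'/\psi_k')=\log T'(\psi_k)+O(q^k).$$

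Put $h_k=T^{-k}(\psi_k)$. Since $T^{-1}$ is a contraction, $h_k$ converges uniformly to some $h$, and $|T^j(h_k)-\psi_j|=O(q^j)$ for $j\le k$. Therefore

$$\log h_k'=\sum_{j<k}\big[\log(\psi_{j+1}'/\psi_j')-\log T'(T^j(h_k))\big]$$

is uniformly bounded, and $h$ is bi-Lipschitz. The same sum, with $h$ in place of $h_k$, bounds $\log\big(\psi_k'/(T^k)'(h)\big)$. □

## 3. Divergence of the derivatives.

The following assumption holds in the rest of the paper.

**ASSUMPTION 3.1.**

(i) *$\phi$ is $\mathcal C^\infty$ and even, with $\phi''>0$.*

(ii) *In the GR case, $\phi(\sqrt\cdot)$ is concave on $\mathbb R^+$. In the GY case, $a>0$ and $a\phi''\le1$.*

(iii) *$\ker\mathbf H\cap\ker\mathbf V=\{\mathbf 0\}$.*

Then $\mathcal J$ is coercive, its Hessian is SPD, and $\hat{\boldsymbol x}$ depends smoothly on $\boldsymbol y$. Moreover $\phi''\le w$, so that $\mathbf S\preceq\mathbf B$, and the usual majorization holds [2]:

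$$\mathcal J(\boldsymbol x+\boldsymbol u)\le\mathcal J(\boldsymbol x)+2\boldsymbol g(\boldsymbol x)^{\rm t}\boldsymbol u+\|\boldsymbol u\|^2_{\mathbf B(\boldsymbol x)}. \tag{3.1}$$

### 3.1. Results for general denoising problems.

Throughout Section 3 we take $\mathbf H=\mathbf M=\mathbf{Id}$ and $\mathbf V\ne\mathbf 0$. We assume that $\mathbf V\boldsymbol o=\mathbf 0$ for some unit vector $\boldsymbol o$. For a difference matrix, $\boldsymbol o$ is the constant image. We then have

$$\mathbf B(\boldsymbol x)\boldsymbol o=\mathbf S(\boldsymbol x)\boldsymbol o=\boldsymbol o,\qquad\boldsymbol g(\boldsymbol x+\xi\boldsymbol o)=\boldsymbol g(\boldsymbol x)+\xi\boldsymbol o. \tag{3.2}$$

The iterate $\boldsymbol x_k$ is smooth in $(\boldsymbol x_0,\boldsymbol y)$ on the open set where none of the first $k$ inner solves terminates in fewer than $I$ iterations. Derivatives and integrals are taken on that set.

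Adding $\xi\boldsymbol o$ to both $\boldsymbol x_0$ and $\boldsymbol y$ adds $\xi\boldsymbol o$ to $\boldsymbol x_k$ and to $\hat{\boldsymbol x}$. Hence the error of the derivative in the direction $\boldsymbol o$ satisfies

$$\boldsymbol E_k:=(\partial_{\boldsymbol y}\boldsymbol x_k-\partial_{\boldsymbol y}\hat{\boldsymbol x})\,\boldsymbol o=-(\partial_{\boldsymbol x_0}\boldsymbol x_k)\,\boldsymbol o. \tag{3.3}$$

Let $s>1$ be the largest eigenvalue of $\mathbf S(\hat{\boldsymbol x})$, let $\boldsymbol v$ be a corresponding unit eigenvector, and put $b=\boldsymbol v^{\rm t}\mathbf B(\hat{\boldsymbol x})\boldsymbol v\ge s$. When $s<b$, define

$$p=\frac{s-1}{b-1},\qquad\rho=\frac{\sqrt b-1}{\sqrt b+1},\qquad\chi=\Lambda(p)\,\rho. \tag{3.4}$$

The inequality $\chi>1$ is equivalent to $p(1-p)(\sqrt b-1)^2>1$, that is, to (1.4).

**THEOREM 3.2.** *In the above setting, let $I=1$ and $s<b$. For every bounded open neighborhood $U$ of $\hat{\boldsymbol x}$,*

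$$\liminf_{k\to\infty}\Big(\int_U\|\boldsymbol E_k\|\,d\boldsymbol x_0\Big)^{1/k}\ge\chi. \tag{3.5}$$

*In particular, (1.4) implies that the mean of $\|\partial_{\boldsymbol y}\boldsymbol x_k\|$ over $U$ grows exponentially.*

The proof bounds the length of an iterated curve from below by counting separated orbits, in the spirit of [12].

*Proof. Step 1: one iteration.* Put $c=b-1$. Complete $(\boldsymbol o,\boldsymbol v)$ to an orthonormal eigenbasis of $\mathbf S(\hat{\boldsymbol x})$. The remaining eigenvalues can be written $1+c\sigma_l$, with $\sigma_l\in[0,p]$.

One iteration is $\boldsymbol x^+=\boldsymbol x-\alpha\boldsymbol g$, where $\alpha=\|\boldsymbol g\|^2/\|\boldsymbol g\|^2_{\mathbf B(\boldsymbol x)}$. Strong convexity gives $\|\boldsymbol x-\hat{\boldsymbol x}\|\le\|\boldsymbol g\|$, so

$$\boldsymbol g^+=(\mathbf{Id}-\alpha\mathbf S(\hat{\boldsymbol x}))\boldsymbol g+O(\|\boldsymbol g\|^2).$$

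Write

$$\boldsymbol g=\gamma(\cos\psi\,\boldsymbol o+\sin\psi\,\boldsymbol v)+\boldsymbol z,\qquad\boldsymbol z\perp\boldsymbol o,\boldsymbol v,\qquad t=|\gamma|+\|\boldsymbol z\|/|\gamma|,$$

where $\gamma\neq0$ may have either sign. For $t\le1$, (3.2) gives $1/\alpha=1+c\sin^2\psi+O(t)$. Define

$$m(\psi)=\frac{c\sin\psi\,\|\boldsymbol W_p(\psi)\|}{1+c\sin^2\psi},\qquad m_l(\psi)=\frac{c(\sin^2\psi-\sigma_l)}{1+c\sin^2\psi}.$$

The component of $\boldsymbol g^+$ in the plane of $\boldsymbol o$ and $\boldsymbol v$ is

$$\gamma\big[m(\psi)(\cos T(\psi),\sin T(\psi))+O(t)\big].$$

When $t/|m(\psi)|$ is small, we choose the new angle $\psi^+$ nearest to $T(\psi)$. Then

$$\begin{gathered}\psi^+=T(\psi)+O\big(t/|m(\psi)|\big),\qquad\gamma^+=\big(m(\psi)+O(t)\big)\gamma,\\ z_l^+=\big(m_l(\psi)+O(t)\big)z_l+O(\gamma^2).\end{gathered} \tag{3.6}$$

By (2.6),

$$\langle\log|m|\rangle=\langle\log|m_l|\rangle=\log\rho\quad\text{for all }l. \tag{3.7}$$

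Thus the transverse components decay at the same mean rate as the planar one. This is why the dimension does not appear in (3.5).

*Step 2: typical angles.* Fix $\varepsilon>0$. Let $G_k$ be the set of $\bar\psi\in[\pi/4,\pi/3]$ such that

$$\Big|\sum_{j<n}f(T^j(\bar\psi))-n\langle f\rangle\Big|\le\varepsilon k\quad\text{for all }n\le k, \tag{3.8}$$

for each of the functions $f=\log T'$, $\log|m|$ and $\log|m_l|$. By Lemma 2.2 and Birkhoff's theorem, the measure of $G_k$ tends to $\pi/12$.

Along the first $k$ points of the orbit of any $\bar\psi\in G_k$, (3.7) and (3.8) have two consequences:

- the values $|m|$ and $|m_l|$ are at least $\rho e^{-2\varepsilon k}$;
- every product of consecutive values of $|m_l/m|$ is at most $e^{4\varepsilon k}$.

*Step 3: control of nearby orbits.* Put $\beta=e^{-3\varepsilon k}$ and $\tau=e^{-14\varepsilon k}$, with $k$ large. Let $\bar\psi\in G_k$ and $j<k$. Suppose that $t_0\le6\tau$ and that $|\psi_i-T^i(\bar\psi)|\le\beta$ for $i\le j$. We claim that

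$$\begin{gathered}t_{j+1}\le\beta^2,\qquad\psi_{j+1}=T(\psi_j)+O(\beta e^{-\varepsilon k}),\\ \tfrac12e^{-\varepsilon k}\le\frac{|\gamma_{j+1}|}{|\gamma_0|\rho^{j+1}}\le2e^{\varepsilon k}.\end{gathered} \tag{3.9}$$

By induction we may assume that $t_i\le\beta^2$ for $i\le j$. The estimate of $\psi_{j+1}$ then follows from (3.6). The multipliers of $\gamma$ and $z_l$ in (3.6) differ from $m(T^i(\bar\psi))$ and $m_l(T^i(\bar\psi))$ by $O(\beta)$, which is a relative error $O(e^{-\varepsilon k})$. Products of at most $k$ of them thus change by a factor $1+o(1)$. This gives the bounds on $\gamma_{j+1}$.

In the recursion for $z_l/\gamma$, the additive term at step $i$ is $O(|\gamma_i|e^{2\varepsilon k})=O(\tau e^{3\varepsilon k})$. Summing this recursion yields

$$t_{j+1}=O(k\tau e^{7\varepsilon k})=o(\beta^2),$$

which completes the induction.

*Step 4: length of the image of a segment.* Consider the initial gradients

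$$\boldsymbol g_0=\xi\boldsymbol o+\xi'\boldsymbol v+\boldsymbol z,\qquad0\le\xi\le4\tau,\quad\tau\le\xi'\le2\tau,\quad\|\boldsymbol z\|\le\tau^2. \tag{3.10}$$

Take $\psi_0\in(0,\pi/2]$. Then $\gamma_0\ge\tau$ and $t_0\le6\tau$. Fix $(\xi',\boldsymbol z)$ and let $\xi$ vary.

For each $\bar\psi\in G_k$, we construct nested compact intervals $X_0\supset\dots\supset X_k$ of values of $\xi$, such that $\psi_j$ maps $X_j$ onto $[T^j(\bar\psi)-\beta,T^j(\bar\psi)+\beta]$. The interval $X_0$ exists because $\cot\psi_0=\xi/\xi'$ covers $[0,2]$. Given $X_j$, the function $\psi_{j+1}$ is continuous on it. By (3.9) and $\min T'>1$, its range contains the next target interval, so some compact subinterval $X_{j+1}$ is mapped onto that target.

On $X_k$ the angle $\psi_k$ sweeps an arc of length $2\beta$, while $|\gamma_k|\ge\tau\rho^ke^{-\varepsilon k}/2$. Hence

$$\int_{X_k}\|\partial_\xi\boldsymbol g_k\|\,d\xi\ge\tfrac12\beta\tau\rho^ke^{-\varepsilon k}.$$

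The real angles $\psi_j$ are defined without reference to $\bar\psi$. So two points of $G_k$ whose images under $T^k$ are more than $2\beta$ apart give disjoint intervals $X_k$. By (3.8), the set $T^k(G_k)\subset\mathbb R$ has measure at least $|G_k|\Lambda(p)^ke^{-\varepsilon k}$. It therefore contains at least $|G_k|\Lambda(p)^ke^{-\varepsilon k}/(4\beta)$ points with that separation. The corresponding intervals contribute a total of at least $K\tau\chi^ke^{-2\varepsilon k}$, with $K>0$ independent of $k$, $\xi'$ and $\boldsymbol z$.

*Step 5: integration.* The set of pairs $(\xi',\boldsymbol z)$ in (3.10) has measure proportional to $\tau^{2N-3}$. Near $\hat{\boldsymbol x}$, the map $\boldsymbol x\mapsto\boldsymbol g(\boldsymbol x)$ is a diffeomorphism, and both it and its inverse have bounded derivatives. For large $k$, the initial points given by (3.10) lie in $U$.

By (3.2) and (3.3), $\partial_\xi\boldsymbol g_k=-\mathbf S(\boldsymbol x_k)\boldsymbol E_k$. On the intervals $X_k$, the point $\boldsymbol x_k$ is close to $\hat{\boldsymbol x}$. Thus, for some $K'>0$,

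$$\int_U\|\boldsymbol E_k\|\,d\boldsymbol x_0\ge K'\tau^{2N-2}\chi^ke^{-2\varepsilon k}\ge K'\chi^ke^{-28N\varepsilon k}.$$

Since $\varepsilon$ is arbitrary, (3.5) follows. □

**COROLLARY 3.3.** *In the same setting, consider the GY construction with $I=1$ and $aL<1$, where $L=\sup\phi''$. The mean norm of the Jacobian grows exponentially whenever*

$$(1-aL)(\sqrt s-1)^2>1.$$

*For every $\boldsymbol y$, this holds for all sufficiently large $\lambda$.*

*Proof.* We have $p\le aL<1$, and

$$p(\sqrt b-1)^2=(s-1)\frac{\sqrt b-1}{\sqrt b+1}\ge(\sqrt s-1)^2.$$

So the stated inequality implies $\chi>1$. Next, $\mathcal J(\hat{\boldsymbol x})\le\mathcal J(\mathbf 0)$ gives $\|\hat{\boldsymbol x}-\boldsymbol y\|\le\|\boldsymbol y\|$ for every $\lambda$. The values $\phi''([\mathbf V\hat{\boldsymbol x}]_c)$ are therefore bounded away from zero, and $s\to\infty$ as $\lambda\to\infty$. □

### 3.2. Almost sure divergence at every truncation level.

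**THEOREM 3.4.** *Let $\mathbf H=\mathbf M=\mathbf{Id}$, and consider either HQ construction.*

(i) *Let $N=2$, $\mathbf V=(-1,1)$ and $I=1$, and let $\boldsymbol y$ be such that $s<b$. There is an open set, with $\hat{\boldsymbol x}$ in its closure, in which almost every $\boldsymbol x_0$ satisfies*

$$\lim_{k\to\infty}\|\boldsymbol x_k-\hat{\boldsymbol x}\|^{1/k}=\rho,\qquad\lim_{k\to\infty}\|\boldsymbol E_k\|^{1/k}=\chi. \tag{3.11}$$

(ii) *Suppose that $\phi'$ is bounded. For every $I\ge1$ and $\lambda>0$, there exist $\mathbf V\in\mathbb R^{I\times(I+1)}$, $\chi_0>1$ and a nonempty open set $\Omega$ of pairs $(\boldsymbol x_0,\boldsymbol y)$ with the following property. For almost every pair in $\Omega$, the iterates converge linearly to $\hat{\boldsymbol x}$, and*

$$\liminf_{k\to\infty}\|\partial_{\boldsymbol y}\boldsymbol x_k\|^{1/k}\ge\chi_0. \tag{3.12}$$

*Proof. Step 1: diagonal problems.* Let $N=I+1$ and $\mathbf V\boldsymbol x=(v_2x_2,\dots,v_Nx_N)$, so that $\boldsymbol o$ is the first basis vector. After a rotation, case (i) has this form with $v_2=\sqrt2$.

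The matrices $\mathbf B$ and $\mathbf S$ are diagonal, with entries $b_j$ and $s_j$, and $b_1=s_1=1$. Assume that the $b_j$ are distinct. By Lagrange interpolation, the values $r_j=r(b_j)$ of a polynomial $r\in\mathcal P_I$ are subject to the single constraint

$$\sum_jL_jr_j=1,\qquad L_j=\prod_{l\ne j}\frac{b_l}{b_l-b_j}.$$

The inner solver minimizes $\sum_jr_j^2g_j^2/b_j$. When no $g_j$ vanishes, we obtain

$$r_j=\frac{L_jb_j/g_j^2}{\sum_lL_l^2b_l/g_l^2},\qquad g_j^+=\Big(1-(1-r_j)\frac{\bar s_j}{b_j}\Big)g_j, \tag{3.13}$$

where $\bar s_j$ is the mean of $s_j$ along the step. In particular, $g_1^+=r_1g_1$.

*Step 2: smooth coordinates.* In this proof, $b$ and $s$ denote the values of $b_2$ and $s_2$ at $\hat{\boldsymbol x}$, and $p,\rho,\chi$ are defined from them by (3.4). With $L_1$ and $L_2$ evaluated at $\hat{\boldsymbol x}$, put

$$P=1-\Big(1-\frac sb\Big)L_1,\qquad P'=-\frac{L_2}{L_1}\big((b-s)L_2+s\big),\qquad\omega=\sqrt{P'/P}.$$

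For $N=2$ we have $L_1=b/(b-1)$ and $L_2=-1/(b-1)$, so $P=P'=p$ and $\omega=1$. For $N>2$, these values are approached as $b_3,\dots,b_N\to\infty$. We may thus assume that $L_1>0$, $P\in(0,1)$ and $P'>0$.

Let $n(\psi)=(\cos^2\psi+s^{-1}\sin^2\psi)^{1/2}$, and write

$$(g_1,g_2)=\frac{\gamma}{n(\psi)}(\cos\psi,\ \omega\sin\psi),\qquad\boldsymbol z=\Big(\gamma,\ g_3,\dots,g_N,\ \frac\gamma{g_3},\dots,\frac\gamma{g_N}\Big).$$

We treat the entries of $\boldsymbol z$ as independent variables. In (3.13), the numbers $1/g_j^2$ can be replaced by the proportional numbers

$$\pi_1=\omega^2\sin^2\psi,\qquad\pi_2=\cos^2\psi,\qquad\pi_l=\Big(\frac\gamma{g_l}\Big)^2\frac{\omega^2\sin^2\psi\cos^2\psi}{n(\psi)^2}\quad(l\ge3).$$

Thus $r_j=L_jb_j\pi_j/Z$, where $Z=\sum_lL_l^2b_l\pi_l>0$. Each $x_j$ is a smooth function of $g_j$, so all these quantities, and the $\bar s_j$, are smooth in $(\psi,\boldsymbol z)$ near $\boldsymbol z=\mathbf 0$.

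The first two components of $\boldsymbol g^+$ have the exact common factor $\sin\psi$:

$$(g_1^+,g_2^+/\omega)=\frac{\gamma\sin\psi}{n(\psi)}\,\boldsymbol W,\qquad\boldsymbol W=\Big(\frac{L_1\omega^2}{Z}\sin\psi\cos\psi,\ \ 1-(1-r_2)\frac{\bar s_2}{b_2}\Big).$$

At $\boldsymbol z=\mathbf 0$, the second entry of $\boldsymbol W$ equals

$$\frac{L_1}{Z}\big((1-P)\omega^2\sin^2\psi-P'\cos^2\psi\big)=\frac{L_1\omega^2}{Z}(\sin^2\psi-P).$$

Hence $\boldsymbol W=(L_1\omega^2/Z)\boldsymbol W_P(\psi)$ at $\boldsymbol z=\mathbf 0$, and $\boldsymbol W$ does not vanish nearby. Let $\psi^+$ be its polar angle near $T(\psi)$, where now $T=T_P$.

The iteration now has the form of Lemma 2.3, with $\mathbf D$ diagonal. The multiplier of $\gamma$ is $\sin\psi\,\|\boldsymbol W\|\,n(\psi^+)/n(\psi)$. Denote its value at $\boldsymbol z=\mathbf 0$ by $\tilde m(\psi)$. At $\boldsymbol z=\mathbf 0$, the multipliers of $g_l$ and $\gamma/g_l$ are

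$$1-s_l/b_l\qquad\text{and}\qquad\frac{\tilde m(\psi)}{1-s_l/b_l}. \tag{3.14}$$

By (2.6) and the invariance of Lebesgue measure,

$$\langle\log|\tilde m|\rangle=\log\tilde\rho,\qquad\tilde\rho=\frac{L_1\omega^2}{(L_1\omega+|L_2|\sqrt b)^2}.$$

For $N=2$, this gives $\tilde\rho=\rho$.

*Step 3: choice of the parameters.* For $N=2$, the number $|\tilde m(\psi)|$ is the factor by which $\|\boldsymbol g\|_{\mathbf S^{-1}}$ changes in one step when both matrices are frozen at $\hat{\boldsymbol x}$. Since $\mathbf S\preceq\mathbf B$,

$$\|(\mathbf{Id}-\alpha\mathbf S)\boldsymbol g\|^2_{\mathbf S^{-1}}\le\|\boldsymbol g\|^2_{\mathbf S^{-1}}-\alpha\|\boldsymbol g\|^2.$$

Hence $\mu:=\max|\tilde m|<1$, and Lemma 2.3 applies in case (i).

For (ii), note that $\inf\phi''/w=0$. Otherwise $\phi''(t)$ would be at least a positive multiple of $1/t$ for large $t$, and $\phi'$ would be unbounded. Any prescribed point is the minimizer for suitable data, so we may choose $v_j$ and $t_j=v_j\hat x_j$ freely. At $\hat{\boldsymbol x}$,

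$$b_j=1+\tfrac\lambda2v_j^2w(t_j),\qquad s_j=1+\tfrac\lambda2v_j^2\phi''(t_j).$$

First choose $t_2$ with $p=\phi''(t_2)/w(t_2)<1$, and then $v_2$ so large that $\chi>1$. Let $\mu<1$ be the constant obtained above for these values when $N=2$. For $l\ge3$, choose $t_l$ with $\phi''(t_l)/w(t_l)<(1-\mu)/2$. Finally, take the $v_l$ large, with distinct $b_l$. By continuity we can ensure that

$$\Lambda(P)\tilde\rho>\chi_0>1,\qquad\max|\tilde m|<\frac{1+\mu}2<1-\frac{s_l}{b_l}.$$

By (3.14), Lemma 2.3 applies. These strict inequalities persist for nearby data, and the lemma then holds with a common $\varepsilon$.

*Step 4: the exponents.* Let $\Omega$ be the set of pairs with such data for which $\psi_0\in(\pi/4,3\pi/4)$ and all entries of $\boldsymbol z_0$ are nonzero and small. It is open. It is nonempty, since one can take the $g_l$ small and $\gamma$ much smaller. In case (i), use the same conditions with $\boldsymbol y$ fixed.

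Moving $\boldsymbol x_0$ along $\boldsymbol o$ changes only $g_1$. Such a line can be parametrized by $\psi_0$, and along it $\|\boldsymbol z_0'\|=O(\|\boldsymbol z_0\|)$. Let $h$ be given by Lemma 2.3.

Each $\psi_k$ is strictly increasing in $\psi_0$. So, outside a countable set of $\psi_0$, no coordinate of any gradient vanishes. Since $h$ is bi-Lipschitz, for almost every $\psi_0$ the point $h(\psi_0)$ satisfies the conclusion of Birkhoff's theorem for $\log T'$ and $\log|\tilde m|$. In particular, $|\tilde m(T^k(h))|=e^{o(k)}$.

By (2.7), the actual multiplier $\mu_k=\gamma_{k+1}/\gamma_k$ equals $\tilde m(T^k(h))+O(q^k)$, which is $\tilde m(T^k(h))(1+o(1))$. Therefore

$$|\gamma_k|^{1/k}\to\tilde\rho,\qquad(\psi_k')^{1/k}\to\Lambda(P). \tag{3.15}$$

The derivative of $\boldsymbol g_k$ along the line has norm at least a positive multiple of $|\gamma_k|\psi_k'$. With (3.3) and Fubini's theorem, this proves (3.12). Linear convergence of the iterates follows from (2.7).

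For $N=2$, (3.15) also gives the first limit in (3.11) and the lower bound in the second. For the upper bound, (2.7) gives $|\mu_j'|=O(\psi_j')$, while $1/|\mu_j|=e^{o(j)}$. Hence

$$\Big|\frac{\gamma_k'}{\gamma_k}\Big|\le\Big|\frac{\gamma_0'}{\gamma_0}\Big|+\sum_{j<k}\Big|\frac{\mu_j'}{\mu_j}\Big|\le e^{o(k)}\psi_k'.$$

The derivative of $\boldsymbol g_k$ thus has norm at most $e^{o(k)}|\gamma_k|\psi_k'$, which completes the proof. □

## 4. An optimal contractive inner solver.

### 4.1. Results for general linear systems.

Fix $0<\nu_1<\nu_2$. In this subsection, $\mathbf A$ and $\mathbf A'$ are symmetric matrices of any size with spectra in $[\nu_1,\nu_2]$. In view of (2.2), a solver is described by its error $r(\mathbf A)\boldsymbol e$.

**DEFINITION 4.1.** *A matrix-free solver of degree $I$ is a map $(\mathbf A,\boldsymbol e)\mapsto R(\mathbf A,\boldsymbol e)$ such that*

(i) *$R(\mathbf A,\boldsymbol e)=r(\mathbf A)\boldsymbol e$ for some $r\in\mathcal P_I$, which may depend on $(\mathbf A,\boldsymbol e)$;*

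(ii) *$R(\mathbf A\oplus\mathbf A',\boldsymbol e\oplus\mathbf 0)=R(\mathbf A,\boldsymbol e)\oplus\mathbf 0$.*

*It is $\ell$-Lipschitz if $R(\mathbf A,\cdot)$ is $\ell$-Lipschitz for every $\mathbf A$.*

Condition (ii) says that the solver ignores a block of the matrix that its products never reach. Both PCG and the Chebyshev iteration satisfy the definition.

Consider the compact convex set

$$\mathcal C_\ell=\{r\in\mathcal P_I:\ |r|\le\ell\text{ on }[\nu_1,\nu_2]\}. \tag{4.1}$$

It is nonempty exactly when $\ell\ge\ell_I$, where $\ell_I\le(\nu_2-\nu_1)/(\nu_2+\nu_1)<1$ is the uniform norm of the normalized Chebyshev polynomial. For such $\ell$, let $R_\ell(\mathbf A,\boldsymbol e)$ be the unique vector of least norm in $\{r(\mathbf A)\boldsymbol e:r\in\mathcal C_\ell\}$.

By (2.3), the corresponding step requires the same $I$ products with $\mathbf B$ and $I$ preconditioner solves as PCG. The additional cost is that of storing $I$ vectors and solving a convex problem in $I$ unknowns. For $\ell=\ell_I$ we recover the Chebyshev iteration, and for large $\ell$ we recover PCG. For $I=1$, the method clips the PCG stepsize to the interval $[(1-\ell)/\nu_1,(1+\ell)/\nu_2]$.

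**THEOREM 4.2.**

(i) *For $\ell\ge\ell_I$, the map $R_\ell$ is an $\ell$-Lipschitz matrix-free solver of degree $I$.*

(ii) *Let $R$ be any $\ell$-Lipschitz matrix-free solver of degree $I$. Then $\ell\ge\ell_I$, and*

$$\|R(\mathbf A,\boldsymbol e)\|\ge\|R_\ell(\mathbf A,\boldsymbol e)\|\quad\text{for every }(\mathbf A,\boldsymbol e), \tag{4.2}$$

*with equality only if the two vectors coincide.*

*Proof.* The Lipschitz bound in (i) is Lemma 2.1 applied to $\mathcal C_\ell$. Condition (ii) of Definition 4.1 follows from uniqueness.

For (ii), fix $(\mathbf A,\boldsymbol e)$ and consider the nonempty affine space

$$\mathcal Q=\{r\in\mathcal P_I:\ r(\mathbf A)\boldsymbol e=R(\mathbf A,\boldsymbol e)\}.$$

It suffices to show that $\mathcal Q$ meets $\mathcal C_\ell$.

Let $\mu$ be a probability measure with masses $f_i^2$ at finitely many points $t_i\in[\nu_1,\nu_2]$, and put $\mathbf A'=\mathrm{Diag}\{t_i\}$. For $\varepsilon>0$, there is $r_\varepsilon\in\mathcal P_I$ such that

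$$R(\mathbf A\oplus\mathbf A',\boldsymbol e\oplus\varepsilon\boldsymbol f)=r_\varepsilon(\mathbf A)\boldsymbol e\oplus\varepsilon\,r_\varepsilon(\mathbf A')\boldsymbol f.$$

Comparison with the input $\boldsymbol e\oplus\mathbf 0$ gives

$$\|r_\varepsilon(\mathbf A)\boldsymbol e-R(\mathbf A,\boldsymbol e)\|\le\ell\varepsilon,\qquad\|r_\varepsilon(\mathbf A')\boldsymbol f\|\le\ell.$$

The pairs $(r(\mathbf A)\boldsymbol e,r(\mathbf A')\boldsymbol f)$ with $r\in\mathcal P_I$ form a closed affine space. An accumulation point as $\varepsilon\to0$ therefore provides $r\in\mathcal Q$ with $\int r^2d\mu\le\ell^2$.

By Carathéodory's theorem, every probability measure on $[\nu_1,\nu_2]$ shares its moments up to order $2I$ with a finitely supported one. So such an $r$ exists for every probability measure $\mu$.

The integral $\int r^2d\mu$ is continuous and convex in $r$. It is continuous and affine in $\mu$, which ranges over a weak-$*$ compact convex set. Under these conditions, Sion's minimax theorem [16] gives

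$$\inf_{r\in\mathcal Q}\ \max_{[\nu_1,\nu_2]}r^2=\max_\mu\ \inf_{r\in\mathcal Q}\int r^2d\mu\le\ell^2.$$

The infimum on the left is attained, because $\mathcal Q$ is a finite-dimensional affine space. Hence $\mathcal Q\cap\mathcal C_\ell\ne\emptyset$. □

In the GR case the matrix $\mathbf A$ varies, and we also need Lipschitz dependence on $\mathbf A$. Fix distinct points $t_1,\dots,t_I\in[\nu_1,\nu_2]$ and $\sigma\ge0$. Define $R_{\ell,\sigma}(\mathbf A,\boldsymbol e)=r(\mathbf A)\boldsymbol e$, where $r$ minimizes over $\mathcal C_\ell$ the quantity

$$\|r(\mathbf A)\boldsymbol e\|^2+\frac{\sigma\|\boldsymbol e\|_{\mathbf A}^2}{I\nu_2}\sum_{i=1}^Ir(t_i)^2. \tag{4.3}$$

The weight is computable, since $\|\boldsymbol e\|_{\mathbf A}^2=\boldsymbol g^{\rm t}\mathbf M^{-1}\boldsymbol g$. We have $R_{\ell,0}=R_\ell$.

**LEMMA 4.3.** *The map $R_{\ell,\sigma}(\mathbf A,\cdot)$ is $\ell\sqrt{1+\sigma}$-Lipschitz. If $\sigma>0$, there is a constant $K$ such that, for matrices of the same size,*

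$$\|R_{\ell,\sigma}(\mathbf A,\boldsymbol e)-R_{\ell,\sigma}(\mathbf A',\boldsymbol e)\|\le K\|\mathbf A-\mathbf A'\|\,\|\boldsymbol e\|. \tag{4.4}$$

*Proof.* Append to $\boldsymbol e$ a further $I$ entries, all equal to $(\sigma/(I\nu_2))^{1/2}\|\boldsymbol e\|_{\mathbf A}$. This operation is $\sqrt{1+\sigma}$-Lipschitz. The first claim follows from Lemma 2.1, applied to the extended vectors and the matrix $\mathbf A\oplus\mathrm{Diag}\{t_i\}$.

For (4.4), we may assume by homogeneity that $\|\boldsymbol e\|=1$. The difference of two elements of $\mathcal P_I$ is determined by its values at the $t_i$. So (4.3) is strongly convex on $\mathcal C_\ell$, uniformly in $\mathbf A$. Its gradient with respect to $r$ is Lipschitz in $\mathbf A$, uniformly on this compact set. Adding the optimality conditions for $\mathbf A$ and $\mathbf A'$ shows that the two minimizers differ by $O(\|\mathbf A-\mathbf A'\|)$, which gives (4.4). □

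### 4.2. Application to PLS criteria.

We return to a general matrix $\mathbf H$ and a general SPD preconditioner $\mathbf M$. With $\mathbf A_k$ and $\boldsymbol e_k$ defined by (2.1) at $\boldsymbol x_k$, consider

$$\boldsymbol x_{k+1}=\boldsymbol x_k+\mathbf B(\boldsymbol x_k)^{-1/2}\big(\boldsymbol e_k-R_{\ell,\sigma}(\mathbf A_k,\boldsymbol e_k)\big). \tag{4.5}$$

**THEOREM 4.4.** *Let Assumption 3.1 hold, and fix $(\boldsymbol x_0,\boldsymbol y)$. Suppose that the spectrum of $\mathbf M^{-1}\mathbf B(\boldsymbol x)$ lies in $[\nu_1,\nu_2]$ on a neighborhood of the level set $\{\mathcal J\le\mathcal J(\boldsymbol x_0)\}$. Let $I\ge1$, $\ell\ge\ell_I$ and $\ell^2(1+\sigma)<1$, with $\sigma>0$ in the GR case.*

*Then the iterates (4.5) converge linearly to $\hat{\boldsymbol x}$, and each $\boldsymbol x_k$ is Lipschitz near $\boldsymbol y$ as a function of the data. Moreover, there exist $K$ and $q<1$ such that*

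$$\|\partial_{\boldsymbol y}\boldsymbol x_k-\partial_{\boldsymbol y}\hat{\boldsymbol x}\|\le Kq^k \tag{4.6}$$

*for every $k$ at which the Jacobian exists.*

By Rademacher's theorem, all these Jacobians exist for almost all data satisfying the hypotheses.

*Proof.* By (2.3), (3.1) and (4.1),

$$\mathcal J(\boldsymbol x_{k+1})\le\mathcal J(\boldsymbol x_k)-(1-\ell^2)\|\boldsymbol e_k\|^2.$$

The level set is compact and convex, and $\mathcal J$ is strongly convex on it. Hence $\varepsilon_k=\|\boldsymbol x_k-\hat{\boldsymbol x}\|$ decays geometrically. By Lemma 4.3, the iteration map is locally Lipschitz in $(\boldsymbol x,\boldsymbol y)$. In the GY case $\mathbf A$ is constant, and (4.4) is not needed.

Put $\boldsymbol\zeta_k=\boldsymbol x_k-\hat{\boldsymbol x}$. Let $\Delta$ denote the change in a quantity when the data move from $\boldsymbol y$ to $\boldsymbol y+\Delta\boldsymbol y$. In the rest of the proof, $\mathbf S$ and $\mathbf B$ are evaluated at $\hat{\boldsymbol x}(\boldsymbol y)$. Define

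$$d_k=\limsup_{\Delta\boldsymbol y\to\mathbf 0}\frac{\|\Delta\boldsymbol\zeta_k\|_{\mathbf S}}{\|\Delta\boldsymbol y\|}<\infty.$$

As a function of $(\boldsymbol\zeta,\boldsymbol y)$, the gradient is smooth and vanishes identically at $\boldsymbol\zeta=\mathbf 0$. Its partial derivatives at $(\boldsymbol\zeta_k,\boldsymbol y)$ are thus $\mathbf S+O(\varepsilon_k)$ and $O(\varepsilon_k)$. Set

$$\boldsymbol n=\mathbf B^{-1/2}\mathbf S\Delta\boldsymbol\zeta_k,\qquad\mathcal E=\varepsilon_k\big(\|\Delta\boldsymbol\zeta_k\|+\|\Delta\boldsymbol y\|\big)+o(\|\Delta\boldsymbol y\|).$$

Then $\Delta\boldsymbol e_k=-\boldsymbol n+O(\mathcal E)$.

The changes in $\mathbf B(\boldsymbol x_k)^{-1/2}$ and $\mathbf A_k$ also contribute $O(\mathcal E)$ to (4.5), by (4.4) and $\|\boldsymbol e_k\|=O(\varepsilon_k)$. With $\bar\ell=\ell\sqrt{1+\sigma}$, Lemma 4.3 now gives

$$\Delta\boldsymbol\zeta_{k+1}=\Delta\boldsymbol\zeta_k-\mathbf B^{-1/2}(\boldsymbol n+\boldsymbol n')+O(\mathcal E),\qquad\|\boldsymbol n'\|\le\bar\ell\|\boldsymbol n\|.$$

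Let $h\in(0,1]$ be the smallest eigenvalue of $\mathbf B^{-1}\mathbf S$. Since $\mathbf S\preceq\mathbf B$,

$$\begin{aligned}\|\Delta\boldsymbol\zeta_k-\mathbf B^{-1/2}(\boldsymbol n+\boldsymbol n')\|_{\mathbf S}^2&\le\|\Delta\boldsymbol\zeta_k\|_{\mathbf S}^2-2\boldsymbol n^{\rm t}(\boldsymbol n+\boldsymbol n')+\|\boldsymbol n+\boldsymbol n'\|^2\\&=\|\Delta\boldsymbol\zeta_k\|_{\mathbf S}^2-\|\boldsymbol n\|^2+\|\boldsymbol n'\|^2\\&\le\big(1-(1-\bar\ell^2)h\big)\|\Delta\boldsymbol\zeta_k\|_{\mathbf S}^2.\end{aligned}$$

Consequently,

$$d_{k+1}\le(q_0+K_0\varepsilon_k)d_k+K_0\varepsilon_k,$$

with $q_0<1$ and $K_0$ independent of $k$. So $d_k$ decays geometrically, which implies (4.6). □

## 5. Numerical values.

The figures below are evaluations of the formulas proved above, not simulations. Consider two pixels, the GR construction and $\phi(t)=\sqrt{1+t^2}$. With $t=\hat x_2-\hat x_1$, we have

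$$p=\frac1{1+t^2},\qquad b=1+\frac\lambda{\sqrt{1+t^2}},\qquad y_2-y_1=bt.$$

The local convergence factor of the exact HQ scheme is $1-s/b$.

| $\lambda$ | $y_2-y_1$ | $t$ | $b$ | Exact iterates | Truncated iterates, $\rho$ | Derivative error, $\chi$ |
|---|---|---|---|---|---|---|
| $24\sqrt2$ | 25 | 1 | 25 | 0.480 | 0.667 | 1.333 |
| $360\sqrt2$ | 361 | 1 | 361 | 0.499 | 0.900 | 1.800 |
| $120\sqrt2$ | 175 | 7 | 25 | 0.941 | 0.667 | 0.853 |

TABLE 5.1. *Asymptotic factors per outer iteration. The last two columns come from Theorem 3.4(i).*

In the first two rows, further iterations improve the estimate and degrade its derivative. In the third row, the truncated scheme converges faster per outer iteration than the exact one.

The scope of the negative results should be kept in mind. They concern a fixed truncation level, and do not cover the residual stopping rule used in the experiments of [11]. For general denoising problems we prove divergence in the mean, and the proof uses sets of initial points that are very small when $N$ is large. Almost sure divergence is proved only for the problems of Theorem 3.4. Finally, (1.4) requires $b>9$, which is stronger regularization than in the denoising experiment of [11].

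Within these limits, convergence of the iterates at every truncation level does not extend to their derivatives. When spectral bounds are available, the scheme (4.5) gives both kinds of convergence with the same number of matrix products per iteration.

## REFERENCES

[1] J. Aaronson, *Ergodic theory for inner functions of the upper half plane*, Annales de l'Institut Henri Poincaré B, 14 (1978), pp. 233–253.

[2] M. Allain, J. Idier, and Y. Goussard, *On global and local convergence of half-quadratic algorithms*, IEEE Transactions on Image Processing, 15 (2006), pp. 1130–1142.

[3] J. Bolte, E. Pauwels, and S. Vaiter, *Automatic differentiation of nonsmooth iterative algorithms*, in Advances in Neural Information Processing Systems 35, 2022.

[4] B. Christianson, *Differentiating through conjugate gradient*, Optimization Methods and Software, 33 (2018), pp. 988–994.

[5] C.-A. Deledalle, S. Vaiter, J. Fadili, and G. Peyré, *Stein Unbiased GrAdient estimator of the Risk (SUGAR) for multiple parameter selection*, SIAM Journal on Imaging Sciences, 7 (2014), pp. 2448–2487.

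[6] D. Geman and G. Reynolds, *Constrained restoration and the recovery of discontinuities*, IEEE Transactions on Pattern Analysis and Machine Intelligence, 14 (1992), pp. 367–383.

[7] D. Geman and C. Yang, *Nonlinear image recovery with half-quadratic regularization*, IEEE Transactions on Image Processing, 4 (1995), pp. 932–946.

[8] J. C. Gilbert, *Automatic differentiation and iterative processes*, Optimization Methods and Software, 1 (1992), pp. 13–21.

[9] G. H. Golub and C. F. Van Loan, *Matrix Computations*, The Johns Hopkins University Press, Baltimore, 3rd ed., 1996.

[10] S. Gratton, D. Titley-Peloquin, Ph. L. Toint, and J. Tshimanga Ilunga, *Differentiating the method of conjugate gradients*, SIAM Journal on Matrix Analysis and Applications, 35 (2014), pp. 110–126.

[11] C. Labat and J. Idier, *Convergence of truncated half-quadratic and Newton algorithms, with application to image restoration*, manuscript, June 2007.

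[12] S. E. Newhouse, *Entropy and volume*, Ergodic Theory and Dynamical Systems, 8 (1988), pp. 283–299.

[13] L. Pronzato and A. Zhigljavsky, *Gradient algorithms for quadratic optimization with fast convergence rates*, Computational Optimization and Applications, 50 (2011), pp. 597–617.

[14] S. Ramani, Z. Liu, J. Rosen, J.-F. Nielsen, and J. A. Fessler, *Regularization parameter selection for nonlinear iterative image restoration and MRI reconstruction using GCV and SURE-based methods*, IEEE Transactions on Image Processing, 21 (2012), pp. 3659–3672.

[15] D. Scieur, Q. Bertrand, G. Gidel, and F. Pedregosa, *The curse of unrolling: Rate of differentiating through optimization*, in Advances in Neural Information Processing Systems 35, 2022.

[16] M. Sion, *On general minimax theorems*, Pacific Journal of Mathematics, 8 (1958), pp. 171–176.

[17] K. Umeno and K. Okubo, *Exact Lyapunov exponents of the generalized Boole transformations*, Progress of Theoretical and Experimental Physics, (2016), 021A01.

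[18] K. van den Doel and U. Ascher, *The chaotic nature of faster gradient descent methods*, Journal of Scientific Computing, 51 (2012), pp. 560–581.
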